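# When Interference Makes Verification Decidable: Succinct Automata over Presburger Preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A succinct automaton describes a thread together with the interference it must tolerate. We ask which kinds of interference make the verification of infinite state threads decidable. We give a complete answer for threads written in Presburger arithmetic and environments given by a Presburger-definable preorder $E$. If $E$ has no infinite antichain, four problems are decidable in primitive recursive time: strong invariance, weak invariance, existence of a thread-modular proof, and rely-guarantee based weak simulation. Otherwise all four are undecidable. Here simulations relate equal valuations, and the abstract automaton has no cycle of silent edges. If an arbitrary Presburger invariant may relate the valuations, simulation is decidable exactly when $E$ or its converse is a well-quasi-order. Our procedures rest on a small witness theorem that needs no well-foundedness. When a preorder without infinite antichains is part of the input, the four problems are Ackermann-complete.

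## 1 Introduction

Rely-guarantee reasoning [9] verifies a thread against a relation that summarizes what other threads may do to the shared variables. Zhang et al. [18] built this relation into the program model. Their *succinct automata* have component transitions and environment transitions, and come with two notions of invariant and a compositional weak simulation. They also gave algorithms that generate such automata and check simulations between them over infinite domains. These algorithms cannot be decision procedures in general, because an undisturbed thread with integer variables can run a counter machine.

A thread that suffers enough interference, however, cannot store data reliably. This suggests fixing the environment and leaving the threads unrestricted. *For which environments can all threads be verified?* We settle this question for linear integer arithmetic and environments that are reflexive and transitive, as rely conditions usually are. The answer depends on whether the environment has an infinite antichain, that is, infinitely many valuations none of which it can turn into another.

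In one direction, we show that an infinite antichain can always be replaced by one that is an arithmetic progression. A thread can compute on this progression and detect every disturbance, so verification is undecidable.

In the other direction, we show that without infinite antichains every set that is stable under the environment is a finite union of simple cells. We also bound the cells that an invariant or a simulation needs. The usual theory of well-quasi-orders (wqos) does not apply. An integer that the environment may increase already has infinite chains in both directions.

We make four contributions, all for Presburger-definable automata and preorders. Those about simulations assume that the abstract automaton has no cycle of silent edges, a restriction that cannot be dropped (Remark 1). First, we prove the structure theorem and the small witness theorem just described (Theorems 1 and 2). Second, we derive the dichotomy for invariants, thread-modular proofs and simulations between equal valuations, and show that its decidable side is Ackermann-complete as a whole (Theorems 3 and 4). Third, we classify the environments for simulations with an arbitrary definable invariant (Theorem 5). Fourth, for equal valuations we determine when the fixed point iteration of [18] always terminates (Theorem 6). A rounding step turns that iteration into a decision procedure in all our decidable cases.

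## 2 Related Work

We group earlier work by the property it addresses.

*Safety Verification.* Coverability is decidable for effective monotone systems over a wqo [2,8]. It is Ackermann-hard for lossy counter machines [16], and controlled sequences give matching upper bounds [6]. The closest work to ours is by Blondin, Finkel and McKenzie [4], to whom we owe the idea that the absence of infinite antichains can replace the wqo assumption. They decide coverability with two semi-decision procedures, under effectiveness hypotheses on ideals. For Presburger orders we need no such hypotheses, we obtain a complexity bound (Corollary 1), and we show that the antichain condition is necessary for each individual order. Horn clauses over upward closed predicates appear in limit Datalog [10] and in its extension [5] to orders whose upward closed sets are definable. Theorem 1 identifies the Presburger preorders with that property.

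*Simulations.* The simulation of [18] descends from RGSim [11]. Ordinary simulation is undecidable even for lossy vector addition systems [15]. The difference is that in [18] the steps of *both* environments are quantified universally, so the simulating side cannot use interference to its advantage. This resembles games in which losses are available to one player only [1], and the termination half of Theorem 6 is the standard wqo argument for such games. We know of no earlier classification of rely conditions by the decidability of refinement.

*Definable Orders.* Finkel and Gupta [7] decide whether a Presburger relation on $\mathbb N$ is a wqo. Bergsträßer et al. [3] eliminate Ramsey quantifiers, and show that an infinite clique of a Presburger relation can be found as a *subsequence* of an arithmetic progression. Lemmas 1 and 2(a) are a variant of that result. We need a quantitative form of it, and for antichains of preorders we obtain an entire progression.

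## 3 Linear Succinct Automata

*Definable* means definable in Presburger arithmetic over $\mathbb Z$. This theory can be decided, and its quantifiers eliminated in favour of congruences, in elementary time [13].

### 3.1 Syntax and Semantics

We identify valuations with points of $\mathbb Z^d$ and treat all variables as global. A local variable behaves like a global one that the environment keeps fixed.

**Definition 1.** A *linear succinct automaton* consists of:

- a finite set $Q$ of locations, with an initial location $q_0$;
- definable sets $Inv(q)\subseteq\mathbb Z^d$ for $q\in Q$, and a definable set $Init\subseteq Inv(q_0)$;
- definable relations $Env(q)\subseteq\mathbb Z^d\times\mathbb Z^d$ for $q\in Q$;
- finitely many edges $(q,\sigma,\mu,q')$, where $\sigma$ is an action, possibly the silent action $\tau$, and $\mu$ is a definable partial function on $\mathbb Z^d$.

States are pairs $(q,v)$ with $v\in Inv(q)$. An edge gives a *component transition* $(q,v)\xrightarrow{\sigma}(q',\mu(v))$ between states. A pair $(v,v')\in Env(q)$ gives an *environment transition* $(q,v)\xrightarrow{env}(q,v')$ between states. Runs start in $\{q_0\}\times Init$ and use both kinds of transition.

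**Definition 2.** A *rely* is a definable preorder $E$ on a definable set $D\subseteq\mathbb Z^d$. It is *narrow* if $D$ has no infinite subset of pairwise incomparable points. A set $U\subseteq D$ is *stable* if $u\in U$ and $u\,E\,v$ imply $v\in U$.

Recall that $E$ is a *wqo* if every infinite sequence $(y_n)$ in $D$ has $y_k\,E\,y_n$ for some $k<n$. If $E$ or its converse $E^{-1}$ is a wqo, then $E$ is narrow.

An automaton is *over* $E$ if $Inv(q)=D$ and $Env(q)=E$ for all $q$. More generally, it *admits* $E$ if every $Inv(q)$ is a subset of $D$ and every $Env(q)$ is a preorder on $D$ that contains $E$. We prove lower bounds for automata over $E$ and upper bounds for automata that admit $E$. For the latter, the restriction $E_q$ of $Env(q)$ to $Inv(q)$ is a rely, and it is narrow if $E$ is.

### 3.2 Verification Problems

Let $\lambda$ be a definable set. Following [18], $\lambda$ is a *strong invariant* if it holds on all runs. It is a *weak invariant* if it holds on all runs in which no environment transition leads from $\lambda$ to its complement.

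**Definition 3.** Let $SA_1$ and $SA_2$ admit $E$. A *modular proof* of $\lambda$ assigns an $E_q$-stable set $I(q)\subseteq\lambda$ to every location $q$ of either automaton. The set at each initial location must contain the initial valuations of that automaton. For every component transition $(q,v)\to(q',v')$ with $v\in I(q)$, we require:

1. $v'\in I(q')$;
2. $v\in I(\bar q)$ implies $v'\in I(\bar q)$, for every location $\bar q$ of the other automaton.

These are the closure conditions that Algorithm 1 of [18] establishes when it generates compatible automata. Here $Env$ describes an outer environment that surrounds both threads. We do not require the sets $I(q)$ to be definable.

**Definition 4 ([18]).** Let $\kappa$ and $\iota$ be definable relations between the valuations of $SA$ and $\widehat{SA}$. We write $SA\preceq^{(\kappa,\iota)}\widehat{SA}$ if some relation $\theta$ between their states, called a *weak simulation*, satisfies the following.

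1. $(v,\hat v)\in\kappa$ implies $(q_0,v)\,\theta\,(\hat q_0,\hat v)$.
2. If $(q,v)\,\theta\,(\hat q,\hat v)$, then $(v,\hat v)\in\iota$ and:
   - (a) if $(q,v)\xrightarrow{env}(q,v')$, $(\hat q,\hat v)\xrightarrow{env^*}(\hat q,\hat v')$ and $(v',\hat v')\in\iota$, then $(q,v')\,\theta\,(\hat q,\hat v')$;
   - (b) if $(q,v)\xrightarrow{\sigma}(q',v')$, then component transitions labelled $\tau^*\sigma\tau^*$ (or $\tau^*$, if $\sigma=\tau$) lead from $(\hat q,\hat v)$ to some $(\hat q',\hat v')$ with $(q',v')\,\theta\,(\hat q',\hat v')$.

The *simulation problem* asks whether $SA\preceq^{(\kappa,\iota)}\widehat{SA}$, for an automaton $\widehat{SA}$ with no cycle of $\tau$-edges. Algorithm 2 of [18] likewise relies on bounded silent paths. *Identity simulation* is the special case in which $\iota$ is equality of valuations.

By *the four problems* we mean strong invariance, weak invariance, existence of a modular proof, and identity simulation.

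*Example 1.* Table 1 lists some relies with the answers given by Theorems 3, 5 and 6. The last three have the antichains $\{(t,-t)\}$, $\{(t,t)\}$ and $\{(t,0)\}$. The last one is the environment of the GCD thread in [18].

**Table 1.** Some environments and their classification ($d\ge1$)

| Domain | Environment | The four problems | Simulation, any $\iota$ | Iteration of [18] |
|---|---|---|---|---|
| $\mathbb N^d$ | $v'\le v$ componentwise | decidable | decidable | terminates |
| $\mathbb N^d$ | $v'\ge v$ componentwise | decidable | decidable | may diverge |
| $\mathbb Z^d$ | $v'\ge v$ lexicographically | decidable | undecidable | may diverge |
| $\mathbb Z^2$ | $x'\ge x\wedge y'\ge y$ | undecidable | undecidable | may diverge |
| $\mathbb N^2$ | $x'\ge x\wedge y'\le y$ | undecidable | undecidable | may diverge |
| $\mathbb N^2$ | $x'=x\wedge(x<y\vee y'=y)$ | undecidable | undecidable | may diverge |

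## 4 Reasoning about Stable Sets

Fix relies $E_1,\dots,E_m$ on sets $D_1,\dots,D_m\subseteq\mathbb Z^d$. Write all these sets and relations as Boolean combinations of congruences and inequalities $f(u)+g(v)\ge c$, where $f$ and $g$ are homogeneous integer linear forms. We use the following notation.

- $\mathcal F$ consists of these forms, the coordinate forms and the zero form, and $p=|\mathcal F|$.
- $C\ge1$ bounds all $|c|$, and $M\ge1$ is a common multiple of the moduli.
- $\|u\|=\max_{f\in\mathcal F}|f(u)|$.

Two pairs $(u,v)$ and $(u',v')$ are *alike* if $u\equiv u'$ and $v\equiv v'$ modulo $M$, and
$$f(u)+g(v)\ge c\iff f(u')+g(v')\ge c\qquad\text{for all } f,g\in\mathcal F,\ |c|\le C.$$
Alike pairs agree on each of the statements $u\in D_i$, $v\in D_i$, $u\,E_i\,v$ and $v\,E_i\,u$.

Write $u\approx_K v$ if $u\equiv v$ modulo $M$ and, for each $f\in\mathcal F$, the values $f(u)$ and $f(v)$ are equal, or both above $K$, or both below $-K$. The classes of $\approx_K$ are the *$K$-cells*. They are definable, and there are at most $M^d(2K+3)^p$ of them. They become finer as $K$ grows. For $K\ge C$, each $D_i$ is a union of $K$-cells.

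### 4.1 Spread Triples

We begin with a finite certificate for an infinite homogeneous set.

**Definition 5.** A triple $(x,y,z)$ of distinct points that are congruent modulo $M$ is *spread* if every $f\in\mathcal F$ is of one of two kinds:

- *fixed*: $f(x)=f(y)=f(z)$;
- *moving*: $f(y)$ and $f(z)$ have the same sign, $|f(y)|>\|x\|+C$, and $|f(z)|>\|y\|+C$.

**Lemma 1.** *Let $(x,y,z)$ be spread, and put $r_t=x+t(y-x)$. There is an integer $B\ge2$ such that $(r_t,r_s)$ and $(y,z)$ are alike whenever $t\ge1$ and $s\ge Bt$.*

*Proof.* Let $w=y-x$ and $B=\|x\|+\|w\|+C+1$. All $r_t$ are congruent modulo $M$, and fixed forms are constant on them.

If $f$ is moving, then $f(w)$ is a nonzero integer with the sign of $f(y)$. So $f(r_t)=f(y)+(t-1)f(w)$ has that sign, and $|f(r_t)|\ge\max(|f(y)|,t)$. In particular,
$$|f(r_s)|\ge Bt>\|r_t\|+C.$$
Hence $(x,r_t,r_s)$ is spread, with the same moving forms and the same signs as $(x,y,z)$.

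Together with $x$, these data determine whether $f(y)+g(z)\ge c$ holds in a spread triple. If $g$ is moving, its sign decides. If $g$ is fixed and $f$ is moving, the sign of $f$ decides. If both are fixed, the sum is $f(x)+g(x)$. ∎

To bound how long a sequence can avoid spread triples, define
$$H_0(K)=K,\qquad H_{j+1}(K)=G_j^{\,K}(H_j(K)),\quad\text{where } G_j(n)=H_j(n^2)$$
and the exponent on $G_j$ denotes iteration. Each $H_j$ is monotone and primitive recursive, and $H_j(K)\ge K$.

Consider the fast-growing functions $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{\,n+1}(n)$. On positive arguments we have $H_j\le F_{2j+2}$. Indeed, if $H_j\le F_k$ with $k\ge2$, then $H_{j+1}(K)\le F_k^{\,2K+1}(K)\le F_{k+2}(K)$.

**Lemma 2.**

*(a) Every infinite sequence of distinct points has a spread triple as a subsequence.*

*(b) Let $a\ge C$ and $\gamma\ge1$. Let $K_0\ge\max(11pa,\ 2\gamma3^pM^d)$ and $K_{n+1}=K_n^2$. Suppose that $y_0,\dots,y_{N-1}$ satisfy $\|y_n\|\le aK_n$, and that their indices are coloured with $\gamma$ colours so that points of equal colour are distinct. If no subsequence of one colour is a spread triple, then $K_N\le H_{d+1}(K_0)$.*

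*Proof.* We insert the points, in order, into a forest whose nodes are labelled by affine subspaces of $\mathbb Q^d$. There is one root, labelled $\mathbb Q^d$, for each combination of a colour, a residue vector modulo $M$ and a vector of signs of the forms. For (a) we use one colour.

A point $y$ starts at its root and descends for as long as some child of the current node contains it. It is stored at the node $A$ where it stops. We then give $A$ the children $A\cap\{f=c\}$, for all $f\in\mathcal F$ that are not constant on $A$ and all integers $|c|\le\|y\|+C$. Dimension drops along each edge, so all depths are at most $d$.

Suppose that $x,y,z$ are stored at the same node $A$, in this order. Forms that are constant on $A$ are fixed. Every other form is moving, because $y$ avoided the children created by $x$, and $z$ avoided those created by $y$. So the triple is spread.

If there is no spread triple of one colour, we may therefore regard each node as having two slots. Let $s_j$ be the number of vacant slots at depth $j$. Storing a point $y$ at depth $j$ lowers $s_j$ by one. It raises $s_{j+1}$ by at most $2p(2\|y\|+2C+1)$ and changes no other count. Thus $(s_0,\dots,s_d)$ decreases lexicographically, which proves (a).

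For (b), there are at most $K_n$ vacant slots just before $y_n$ is inserted. This holds for $n=0$, and it is preserved because $K_n+10paK_n\le K_n^2$.

We claim that if $y_n,\dots,y_{n'-1}$ are all stored at depths greater than $d-j$, then $K_{n'}\le H_j(K_n)$. For $j=0$ we have $n'=n$. For $j+1$, the count $s_{d-j}$ does not increase during the interval, so at most $K_n$ of its points are stored at depth $d-j$. These points cut the interval into stretches to which the claim for $j$ applies. After the first stretch the current term of $(K_n)$ is at most $H_j(K_n)$. Each cutting point, together with the stretch that follows it, applies $G_j$ to this bound. This proves the claim, and $j=d+1$ gives (b). ∎

### 4.2 Antichains and Definability

Let $U_i\subseteq D_i$ be $E_i$-stable for $1\le i\le m$. A *$K$-conflict* is a triple $(i,y,y')$ with $y\approx_Ky'$, $y\in U_i$ and $y'\notin U_i$. Its *size* is $\max(\|y\|,\|y'\|)$.

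The next lemma takes the place of well-foundedness. It shows that conflicts at separated scales produce antichains. The reason is that a point has only $p$ form values, so it is sensitive to at most $p$ of the earlier scales.

**Lemma 3.** *Let $(i_n,y_n,y'_n)$ be a finite or infinite sequence of $K_n$-conflicts of size at most $T_n$, where $K_n\le T_n$ and $K_{n+1}>T_n+2C$. The indices can be coloured with $m(p+1)$ colours so that, within each colour, $i_n$ has a constant value $i$ and the points $y_n$ are distinct and pairwise $E_i$-incomparable.*

*Proof.* The intervals $[K_k-C,\ T_k+C]$ are pairwise disjoint. Say that $n$ *sees* $k<n$ if $|f(y_n)|$ lies in the $k$-th interval for some $f\in\mathcal F$. Each index sees at most $p$ earlier indices. We can therefore colour the indices greedily with $p+1$ colours so that none sees an index of its own colour. Refine this colouring by $i_n$, and let $k<n$ have the same colour, with $i=i_k=i_n$.

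The pairs $(y_k,y_n)$ and $(y_k,y'_n)$ are alike. Indeed, if $g(y_n)\ne g(y'_n)$, then these values have the same sign, and their absolute values exceed $K_n>\|y_k\|+C$. So $y_k\,E_i\,y_n$ would give $y_k\,E_i\,y'_n$, and stability would put $y'_n$ in $U_i$. Hence $y_k\,E_i\,y_n$ fails. In particular $y_k\ne y_n$.

The pairs $(y_n,y_k)$ and $(y_n,y'_k)$ are also alike. Consider $f,g\in\mathcal F$ with $g(y_k)\ne g(y'_k)$. These two values have the same sign, and their absolute values lie in $(K_k,T_k]$. Since $n$ does not see $k$, there are two cases.

- If $|f(y_n)|<K_k-C$, the common sign of $g(y_k)$ and $g(y'_k)$ decides both inequalities.
- If $|f(y_n)|>T_k+C$, the sign of $f(y_n)$ decides both.

So $y_n\,E_i\,y_k$ would give $y_n\,E_i\,y'_k$, and stability would put $y'_k$ in $U_i$. Hence $y_n\,E_i\,y_k$ fails too. ∎

**Theorem 1.** *For a rely $E$, the following are equivalent.*

1. *$E$ is narrow.*
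2. *Every stable set is a union of $K$-cells for some $K$.*
3. *Every stable set is definable.*
4. *No progression $\{b+tw\mid t\in\mathbb N\}\subseteq D$ with $w\neq0$ is an antichain.*

*Proof.* (1⇒2) A stable set that violates (2) has a $K$-conflict for every $K$. Choose conflicts one after another, each time taking $K_{n+1}>T_n+2C$. Some colour in Lemma 3 is used infinitely often, which gives an infinite antichain.

(2⇒3) There are finitely many $K$-cells, and each is definable.

(3⇒4) Distinct subsets of an antichain generate distinct stable sets. An infinite antichain thus yields uncountably many stable sets, and they cannot all be definable.

(4⇒1) Suppose that $E$ has an infinite antichain. Lemmas 2(a) and 1 give distinct points $r_t=x+tw\in D$, for $t\ge1$, such that $r_t$ and $r_s$ are incomparable whenever $s\ge Bt$. These points are congruent modulo $M$. So the statement $r_t\,E\,r_s$ is a Boolean combination of finitely many inequalities $\alpha t+\beta s\ge c$ with $(\alpha,\beta)\ne(0,0)$. Let $\Gamma$ bound their constants $|c|$.

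Call a pair of distinct positive integers $(t,s)$ *generic* if $|\alpha t+\beta s|>\Gamma$ for all these inequalities. Suppose that $r_t\,E\,r_s$ for a generic pair. Every positive integer multiple of $(t,s)$ satisfies the same inequalities, so for every $k$,
$$r_{t^k}\ E\ r_{t^{k-1}s}\ E\ \cdots\ E\ r_{s^k}.$$
By transitivity, $r_{t^k}\,E\,r_{s^k}$. For large $k$, one of $t^k$ and $s^k$ is at least $B$ times the other, a contradiction.

It remains to find a progression in which all pairs of distinct terms are generic. Put $t_0=\Gamma+1$, and take a positive integer $L$ with $L>(|\alpha|+|\beta|)t_0+\Gamma$ for all the inequalities. Let $t\ne s$ lie in $t_0+L\mathbb N$.

- If $\alpha+\beta=0$, then $|\alpha t+\beta s|\ge L>\Gamma$.
- Otherwise $\alpha t+\beta s\equiv(\alpha+\beta)t_0\pmod L$, where $\Gamma<|(\alpha+\beta)t_0|<L-\Gamma$. Again $|\alpha t+\beta s|>\Gamma$.

So $\{r_{t_0+Ln}\mid n\in\mathbb N\}$ is an antichain, and (4) fails. ∎

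By Lemmas 1 and 2(a), $E$ fails to be narrow exactly when some spread triple $(x,y,z)$ has incomparable $y,z\in D$. In that case $r_1,r_B,r_{B^2},\dots$ is an infinite antichain. This criterion is a Presburger sentence, so narrowness is decidable, as also follows from [3].

### 4.3 Small Witnesses

Definability alone gives no bound on the size of an invariant. We prove such a bound for constraints general enough to cover all our problems.

**Definition 6.** A *clause system* over $E_1,\dots,E_m$ has unknown sets $X_1,\dots,X_m$ and finitely many clauses
$$\forall u_1,\dots,u_k\in\mathbb Z^d.\quad\varphi(u_1,\dots,u_k)\Rightarrow \ell_1(u_1)\vee\dots\vee\ell_k(u_k).$$
Here $\varphi$ is definable, and each $\ell_j(u)$ has the form $u\in X_i$ or $u\notin X_i$. A *solution* assigns an $E_i$-stable set to each $X_i$ so that all clauses hold.

Clauses need not be Horn.

**Theorem 2.** *Suppose that $E_1,\dots,E_m$ are narrow. From a clause system one can compute in elementary time a number $K_0$ with the following property. If the system has a solution, then it has one consisting of unions of $K^*$-cells, where $K^*=H_{d+1}(K_0)$. Solvability is decidable in time elementary in $K^*$ and the size of the system.*

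*Proof.* Add the clauses $u\,E_i\,v\Rightarrow u\notin X_i\vee v\in X_i$, which express stability, and eliminate all quantifiers inside the formulas $\varphi$.

*Step 1: small representatives.* We compute a number $a\ge C$ with the following property. For every $K\ge1$, every clause and every tuple $(u_j)$ satisfying its formula $\varphi$, some tuple $(u'_j)$ also satisfies $\varphi$ and has
$$u'_j\approx_Ku_j\quad\text{and}\quad\|u'_j\|\le aK\qquad\text{for all }j.\tag{$*$}$$

To find $a$, fix the truth values at $(u_j)$ of the inequalities of $\varphi$, the residues of the terms in its congruences, and the $K$-cells of the $u_j$. With a fresh variable for each residue condition, this gives an integer system $A\xi\le b$. The dimensions and entries of $A$ are bounded independently of $K$. The entries of $b$ are bounded by a fixed multiple of $K$.

A solvable integer system in $n$ unknowns has an integer solution with entries of absolute value at most $(n+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $[A\ b]$ [17, Theorem 17.1]. Determinants are linear in each column, so $\Delta$ is at most a fixed multiple of $K$. This yields $a$, of elementary magnitude.

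*Step 2: a scale without small conflicts.* Put $\gamma=m(p+1)$, $K_0=\max(11pa,\ 2\gamma3^pM^d)$, $K_{n+1}=K_n^2$ and $T_n=aK_n$. Then $K_{n+1}>T_n+2C$.

Let $(U_i)$ be a solution. Suppose that for every $n<N$ it has a $K_n$-conflict $(i_n,y_n,y'_n)$ of size at most $aK_n$. Colour the indices by Lemma 3. A spread triple of one colour would consist of incomparable points of some $D_i$, so $E_i$ would not be narrow. Hence there is no such triple, and Lemma 2(b) gives $K_N\le K^*$.

The sequence $(K_n)$ is unbounded. So there is a first $N$ for which no $K_N$-conflict has size at most $aK_N$, and $K=K_N$ satisfies $C\le K\le K^*$.

*Step 3: extrapolation.* Let $U'_i$ be the union of the $K$-cells that contain a point of $U_i$ of norm at most $aK$. Then $U'_i\subseteq D_i$. By the choice of $K$, the sets $U'_i$ and $U_i$ agree on all points of norm at most $aK$.

Suppose that $(U'_i)$ violates a clause at some tuple. By $(*)$, it also violates that clause at a tuple of points of norm at most $aK$. Then $(U_i)$ violates the clause there too, a contradiction. So $(U'_i)$ is a solution. Its sets are unions of $K$-cells, and hence of $K^*$-cells.

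To decide solvability, try all tuples of unions of $K^*$-cells. Each test is a Presburger sentence. ∎

We write $\mathrm{ACK}$ for the class of problems decidable in time $F_{h(n)}(h(n))$ for some primitive recursive $h$. Hardness is taken under primitive recursive reductions [14]. Since $K^*\le F_{2d+4}(K_0)$, the procedure of Theorem 2 runs within this class. For fixed $d$ it is primitive recursive.

As a first application, we bound the complexity of the Presburger instances of [4]. There a transition relation is *monotone* for $\le$ if $u\to v$ and $u\le u'$ imply $u'\to^*v'$ for some $v'\ge v$. A point $y$ is *coverable* from $x$ if $x\to^*y'$ for some $y'\ge y$.

**Corollary 1.** *Coverability is in $\mathrm{ACK}$ for definable transition systems that are monotone for a narrow definable preorder. It is primitive recursive in each fixed dimension.*

*Proof.* By monotonicity, the downward closure of the set reachable from $x$ is closed under transitions. So $y$ is not coverable exactly when some downward closed set contains $x$, omits $y$ and is closed under transitions. This is a clause system over the rely $\ge$. ∎

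## 5 Automatic Verification under a Given Environment

### 5.1 The Dichotomy

We first translate simulations into clauses. For locations $q$ and $\hat q$, let $J_{q,\hat q}$ be the product preorder $E_q\times E_{\hat q}$ restricted to $\iota$.

**Lemma 4.** *Let $SA$ and $\widehat{SA}$ each admit a rely, and let $\widehat{SA}$ have no cycle of $\tau$-edges. One can construct in elementary time a clause system over the relies $J_{q,\hat q}$ whose solutions are the weak simulations for $(\kappa,\iota)$.*

*Proof.* The unknown $X_{q,\hat q}$ stands for $\{(v,\hat v)\mid(q,v)\,\theta\,(\hat q,\hat v)\}$. Condition 1 is a clause. The environments are preorders, so $env^*$ and $env$ coincide. Containment in $\iota$ and condition 2(a) therefore say exactly that $X_{q,\hat q}$ is $J_{q,\hat q}$-stable.

For 2(b), fix an edge $(q,\sigma,\mu,q')$ and a location $\hat q$. The set $\Pi$ of suitably labelled paths from $\hat q$ is finite. Each $\pi\in\Pi$ ends at a location $\hat q_\pi$ and acts on valuations as a definable partial function $h_\pi$. For each $P\subseteq\Pi$ we add the following clause. If $(v,\hat v)\in X_{q,\hat q}$, the edge gives a transition from $v$ to $v'$, and $P$ is the set of paths $\pi$ with $h_\pi(\hat v)$ defined, then
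$$\bigvee_{\pi\in P}\ (v',h_\pi(\hat v))\in X_{q',\hat q_\pi}.$$
Together these clauses express 2(b). ∎

For lower bounds we use two visible actions, *step* and *halt*. We write $SA^-$ for $SA$ without its *halt* edges.

**Lemma 5.** *Let $SA$ be an automaton over $E$ with no $\tau$-edges.*

1. *Let $\kappa=\{(v,v)\mid v\in Init\}$. Then $SA\preceq^{(\kappa,=)}SA^-$ iff no run of $SA$ performs halt.*
2. *Let $SA_0$ be over $E$, with one location, no edges and the same set $Init$. Then $\lambda$ has a modular proof for $SA$ and $SA_0$ iff it is a strong invariant of $SA$.*

*Proof.* (1) If no run performs *halt*, equality on the reachable states is a weak simulation. Conversely, a weak simulation relates each reachable state $(q,v)$ to some state $(\hat q,v)$. This follows by induction on the run, using 2(a) with the same environment step on both sides. So no reachable state enables *halt*.

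(2) In a modular proof, $I(q)$ contains every valuation reachable at $q$. Conversely, take $I(q)$ to be exactly this set, and assign the union of these sets to the location of $SA_0$. ∎

**Theorem 3.** *Let $E$ be a rely.*

1. *If $E$ is narrow, the four problems are decidable in primitive recursive time for automata that admit $E$.*
2. *If $E$ is not narrow, each of the four problems is undecidable for automata over $E$.*

*Proof.* (1) We express each problem as a clause system over narrow relies in dimension at most $2d$, and apply Theorem 2.

For strong invariance, take an $E_q$-stable unknown $X_q$ for each location. The clauses say that $Init\subseteq X_{q_0}$, that component transitions from $q$ to $q'$ map $X_q$ into $X_{q'}$, and that $X_q\subseteq\lambda$. Every solution contains the reachable states. If $\lambda$ is a strong invariant, these states form a solution.

For weak invariance, use the same clauses with each $E_q$ restricted to $\lambda$. Consider the states on runs whose environment transitions preserve $\lambda$. By induction on the run, every solution contains them. If $\lambda$ is a weak invariant, they form a solution.

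Definition 3 is already a clause system.

For identity simulation, use Lemma 4. An antichain of $J_{q,\hat q}$ consists of pairs $(v,v)$, and the points $v$ form an antichain of $E$. So $J_{q,\hat q}$ is narrow.

(2) Theorem 1 gives an antichain of distinct points $b_t=b+tw$, for $t\in\mathbb N$. Let $\mathcal M$ be a deterministic two-counter machine that starts with empty counters and stops only in its halting state. Following Minsky [12], encode the counter values $i,j$ as $t=2^i3^j$. The instructions become multiplications, divisions and divisibility tests by 2 and 3, all of which are definable.

Let $SA_{\mathcal M}$ be the following automaton over $E$. Its locations are the control states of $\mathcal M$ and a final location, and $Init=\{b_1\}$. Each instruction gives *step* edges that are defined only at points $b_t$ with $t\ge1$ and that update the index $t$ accordingly. A *halt* edge leads from the halting state to the final location and maps every $b_t$ with $t\geq1$ to $b_0$.

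Until *halt* occurs, every reachable state $(q,v)$ satisfies $b_t\,E\,v$ for some configuration $(q,t)$ reached by $\mathcal M$. Environment transitions preserve this property by transitivity. An edge can fire only if $v=b_s$ for some $s$, and then $s=t$ because the progression is an antichain. Conversely, the run without environment transitions follows $\mathcal M$. Thus some run performs *halt* iff $\mathcal M$ halts.

Let $\lambda=D\setminus\{b_0\}$. If $\mathcal M$ does not halt, then $\lambda$ is a strong invariant, because $b_t\,E\,b_0$ fails for $t\ge1$. It is then also a weak invariant. If $\mathcal M$ halts, the run without environment transitions shows that $\lambda$ is neither. Lemma 5 covers the other two problems. ∎

**Theorem 4.** *When a narrow rely $E$ is part of the input, each of the four problems is $\mathrm{ACK}$-complete, both for automata over $E$ and for automata that admit $E$.*

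*Proof.* The translations in Theorem 3(1) take elementary time uniformly in $E$, so Theorem 2 gives membership.

For hardness, we use that control state reachability is $\mathrm{ACK}$-hard for counter machines whose counters may spontaneously decrease [16,14]. Given such a machine with $k$ counters, take $D=\mathbb N^k\times\{0,1\}$. Let $E$ allow the counters to decrease while keeping the last bit fixed. This rely is narrow by Dickson's lemma.

View the machine as an automaton over $E$ with *step* edges and initial bit 0. Add a *halt* edge from the target state that sets the bit to 1. The predicate "the bit is 0" is a strong invariant, or equivalently a weak invariant, iff the target is unreachable. Lemma 5 again covers the other two problems. ∎

*Remark 1.* If silent cycles are allowed in $\widehat{SA}$, identity simulation is undecidable over every rely with infinite $D$. Such a set $D$ contains a progression of distinct points $b_t$. Let $SA$ have a single *halt* edge, which maps every valuation to $b_0$ and enters a final location. Let $\widehat{SA}$ silently set the valuation to $b_1$ and then behave as $SA_{\mathcal M}$ with *step* renamed to $\tau$. Take $\kappa=\{(b_1,b_1)\}$. Condition 2(b) allows no interference during a response, so a weak simulation exists iff $\mathcal M$ halts.

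### 5.2 Simulations with Arbitrary Invariants

When a refinement changes the representation of data, the two automata have different environments and $\iota$ is part of the input. This moves the boundary of decidability.

**Theorem 5.** *Let $E$ and $\hat E$ be relies. Consider the simulation problem with definable $\kappa$ and $\iota$ as part of the input.*

1. *If $E\times\hat E$ is narrow, the problem is decidable in primitive recursive time when $SA$ admits $E$ and $\widehat{SA}$ admits $\hat E$.*
2. *Otherwise it is undecidable, even for $SA$ over $E$ and $\widehat{SA}$ over $\hat E$.*

*For $\hat E=E$, the first case holds iff $E$ or $E^{-1}$ is a wqo.*

*Proof.* (1) Every antichain of $J_{q,\hat q}$ is an antichain of $E\times\hat E$. Apply Lemma 4 and Theorem 2.

(2) Theorem 1 gives a progression $(b_t,\hat b_t)$ that is an antichain of $E\times\hat E$. Let $\iota$ be this progression, and let $\kappa=\{(b_1,\hat b_1)\}$. Condition 2(a) then holds trivially, because the environments cannot move from one point of $\iota$ to another.

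Each of the maps $t\mapsto b_t$ and $t\mapsto\hat b_t$ is injective or constant, and at least one is injective. If the first is injective, let $SA$ be $SA_{\mathcal M}$ built on $(b_t)$. If the second is injective, let $\widehat{SA}$ be $SA_{\mathcal M}^-$ built on $(\hat b_t)$. On a constant side, use one location with a *step* loop that leaves the valuation unchanged.

Consider the pair of states reached from $\kappa$ after $n$ *step* transitions on each side without interference. If $\mathcal M$ runs forever, these pairs form a weak simulation. If $\mathcal M$ halts after $n$ steps, determinism forces every weak simulation to contain the $n$-th pair. Condition 2(b) fails at that pair: either $SA$ performs *halt*, or $SA$ is the loop and performs *step* while $\widehat{SA}$ is stuck.

For the last claim, a product of two wqos is a wqo, and narrowness is invariant under taking converses. Now suppose that neither $E$ nor $E^{-1}$ is a wqo. Choose sequences $(u_n)$ and $(v_n)$ such that $u_k\,E\,u_n$ and $v_n\,E\,v_k$ both fail for all $k<n$. The pairs $(u_n,v_n)$ form an infinite antichain of $E\times E$. ∎

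### 5.3 Termination of Refinement Checking

Algorithm 2 of [18] is a symbolic implementation of the following iteration. Let $\theta_0$ contain all pairs of states whose valuations satisfy $\iota$. Let $\theta_{n+1}$ contain the pairs of $\theta_n$ that satisfy 2(a) and 2(b) with respect to $\theta_n$. Stop when $\theta_{n+1}=\theta_n$, and test condition 1. This iteration covers only part of the decidable side.

**Theorem 6.** *Let $E$ be a rely. The iteration terminates on every instance of identity simulation over $E$ iff $E^{-1}$ is a wqo.*

*Proof.* For a fixed pair of locations, let $Z_n$ be the set of valuations $v$ such that $(v,v)$ has been removed in the first $n$ rounds.

Suppose that $E^{-1}$ is a wqo. Put $Y_n=\{u\mid u\,E\,v\text{ for some }v\in Z_n\}$. Condition 2(a) gives $Z_n\subseteq Y_n\subseteq Z_{n+1}$. The sets $Y_n$ form an ascending chain of upward closed sets of $E^{-1}$, so they stabilize. Hence so do the sets $Z_n$, for each of the finitely many pairs of locations.

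Now suppose that $E^{-1}$ is not a wqo. Take a sequence in which $y_n\,E\,y_k$ fails for all $k<n$. Lemmas 2(a) and 1 give a progression of distinct points $r_t\in D$, for $t\geq 1$, such that $r_s\,E\,r_t$ implies $s<Bt$. Let $SA$ have one location, a *step* edge $r_{t+1}\mapsto r_t$ for $t\ge1$, and a *halt* edge $r_1\mapsto r_1$. Let $\widehat{SA}=SA^-$.

By induction, $r_t\in Z_t$ for all $t$. Also by induction, from every point of $Z_n$ the automaton $SA$ can perform *halt* within $n$ component transitions. Along such an execution, each *step* lowers the index by one. The interference before each component transition divides the index by less than $B$. So each $Z_n$ contains only finitely many of the points $r_t$, and the iteration never stabilizes. ∎

Theorem 2 supplies a repair. Fix $K\ge C$ and use the cells of the relies $J_{q,\hat q}$. After each round, discard every $K$-cell that has lost a point. There are finitely many cells, so this iteration terminates, and its result satisfies condition 2. By monotonicity, the result contains every union of $K$-cells that satisfies condition 2. The rounded iteration is therefore sound for every such $K$. In the decidable cases of Theorems 3 and 5, it is complete for $K=K^*$.

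## 6 Conclusions and Future Work

We have classified the Presburger preorders that, as environments of linear succinct automata, make verification decidable. An environment either leaves the thread an arithmetic progression on which to compute reliably, or it forces every stable set to be a finite union of cells. In the second case, invariants, modular proofs and identity simulations without silent abstract cycles have witnesses of at most Ackermannian size.

Two questions remain open. The first is the exact complexity for an individual narrow rely, since our bound uses only its dimension. The second concerns environments that are not transitive, whose closure need not be definable. The reachability relations of vector addition systems are a natural first case.
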